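# Sharp lower bounds for smoothed time-stepping of a differential equation with Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradients for a discontinuous differential equation can be computed by smoothing the discontinuity over a width $\sigma$ and differentiating a simulation with step size $h$. Stewart and Anitescu showed that, for Euler's method and a transversal crossing, $h=o(\sigma)$ is sufficient for convergence. We determine how accurate this approach can be, in the worst case over a fixed compact family of scalar friction problems. We allow any explicit Runge–Kutta method with uniform steps and any monotone $C^1$ smoothing function. The shape of this function may depend on $h$, but not on the problem. To obtain sensitivities with error $\epsilon$, the width of the smoothing, measured at level $\epsilon$, must be at least of order $h\log(1/\epsilon)\log\log(1/\epsilon)$. In particular, for smoothing confined to $[-\sigma,\sigma]$, the condition $h=o(\sigma)$ is necessary for uniform convergence, whatever the order of the method. For methods with nonnegative weights, the combined error in the state and the sensitivity is at least of order $h\log(1/h)\log\log(1/h)$ once the family includes a transition from sticking to slipping. A double exponential smoothing function attains both bounds on this family. The usual hyperbolic tangent does not.

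**Mathematics Subject Classification** Primary: 65L70; Secondary: 34A36 · 49M25 · 30D05

## 1 Introduction

The velocity $x$ of a block of unit mass, driven by a force $g(t)$ against Coulomb friction of magnitude $\mu$, satisfies

$$\frac{dx}{dt}\in g(t)-\mu\operatorname{Sgn}(x),\qquad x(0)=x_0. \tag{1}$$

Here $\operatorname{Sgn}$ is the sign function, with $\operatorname{Sgn}(0)=[-1,1]$. Optimization of such a system requires sensitivities such as $\partial x(T)/\partial x_0$. A convenient way to obtain them is to replace $\operatorname{Sgn}$ by $2\varphi-1$, where $\varphi$ rises from 0 to 1 over a width $\sigma$, and to differentiate a simulation with step size $h$.

Stewart and Anitescu [15] showed that without smoothing the computed sensitivities have errors of order one. With smoothing, they proved convergence for Euler's method when $h=o(\sigma)$ and the trajectory crosses the discontinuity, and when $h=o(\sigma^2)$ and it is trapped there. In the crossing case their bound on the discretization error is $O(h/\sigma)$. Balanced against a smoothing error of order $\sigma$, this gives accuracy $h^{1/2}$. They argued informally that higher-order methods should not relax the condition $h=o(\sigma)$, and they suggested a hyperbolic tangent for $\varphi$ in practice.

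Li, Zhou and Yan [11] have since given another bound, linear in $h/\sigma$, for Euler's method in a scalar transition layer. Nurkanović et al. [12] avoid the difficulty by moving grid points to the switching times. For smoothed equations in continuous time, the displacement of a trajectory that leaves the discontinuity has been analyzed by Bonet Revés and Seara [4] and by Kristiansen [10]. We know of no earlier lower bound that covers all smoothing functions.

We prove three results for a fixed family of problems of the form (1). They concern explicit Runge–Kutta methods with uniform steps and monotone $C^1$ functions $\varphi$.

1. Suppose that the sensitivities of all crossing problems in the family have error at most $\epsilon$, and that $\varphi$ is within $\epsilon$ of its limits outside $[-\sigma,\sigma]$. For small $h,\sigma,\epsilon$, this forces $\sigma\ge c\,h\log(1/\epsilon)\log\log(1/\epsilon)$ (Theorem 1).
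2. If the weights of the method are nonnegative, the worst combined error in the state and the sensitivity is at least $c\,h\log(1/h)\log\log(1/h)$ for every $\varphi$. For the hyperbolic tangent it is at least $c\,h\log^2(1/h)$ at every scale (Theorem 2).
3. The function $\frac12[1+\tanh\sinh(x/s)]$, with a suitable $s$, attains the two general bounds on this family (Theorem 3).

The last function comes from the double exponential quadrature formula of Takahasi and Mori [18]. The closest lower bound that we know is Sugihara's theorem on the near-optimality of that formula [16]. There the problem is linear, and analyticity in a strip is a hypothesis. Here $\varphi$ is only $C^1$, and we must deduce from the accuracy of the sensitivities that it is close to a function with controlled growth in a wide strip. The factor $\log\log(1/\epsilon)$ comes from nonlinear resonances, of unbounded order, between $\varphi$ and the time grid.

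To treat these resonances we borrow two ideas. One is the Wiman–Valiron principle that an entire function resembles a single exponential near its maximum points [9]. The other is the passage to a limiting map near a complex singularity, familiar from separatrix splitting [8]. The final obstruction is the classical theorem that a nonlinear entire map cannot be embedded in a holomorphic flow at a parabolic fixed point [3,6,17].

### 1.1 Organization of the paper

Section 2 defines the test problems and the errors. Section 3 introduces a local measure of the sensitivity error and lists the classical results we use. In Sect. 4 we show that an oscillatory right-hand side always leaves a trace in this error. The lower bounds are proved in Sects. 5 and 6, and the matching construction is in Sect. 7.

### 1.2 Notation

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, all constants and thresholds depend only on the Runge–Kutta method. They never depend on $\varphi$. We write $F^j$ for the $j$th iterate of $F$, and $\hat\rho(\xi)=\int\rho(x)e^{-i\xi x}dx$.

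## 2 The model problems

A *smoothing function* is a nondecreasing $C^1$ function $\varphi:\mathbb R\to[0,1]$ with limits 0 at $-\infty$ and 1 at $+\infty$. We measure its width by the condition

$$\varphi(-\sigma)\le\epsilon,\qquad 1-\varphi(\sigma)\le\epsilon. \tag{2}$$

The functions analyzed in [15] satisfy (2) with $\epsilon=0$.

Fix an explicit $q$-stage Runge–Kutta method with real coefficients $\alpha_{kl}$, weights $w_k$ summing to 1, and nodes $c_k=\sum_l\alpha_{kl}$. One step of size $\theta$ for $\dot z=v(z)$ is

$$F(z)=z+\theta\sum_k w_kv(Z_k),\qquad Z_k=z+\theta\sum_{l<k}\alpha_{kl}v(Z_l).$$

Put $\Omega=2\pi q$. We apply the method to the smoothed form of (1) on $[0,2]$, with $h=2/N$ and $t_j=jh$, and denote the results by $x^j$.

The *crossing problems* have $g=a(1-b/2)$ and $\mu=ab/2$. Their smoothed form is

$$\dot x=a\,(1-b\varphi(x)),\qquad a\in[1,2],\quad b\in[0,\tfrac12],\quad x_0\in[-1,-\tfrac12]. \tag{3}$$

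All speeds lie in $[\frac12,2]$, and the exact sensitivity of the unsmoothed problem is $1-b$. Let

$$\mathcal G(h,\varphi)=\sup_{a,b,x_0}\left|\frac{\partial x^N}{\partial x_0}-(1-b)\right|.$$

The two *stick–slip problems* have $\mu=1$, $g(t)=\pm t$ and $x_0=\mp\frac14$. The block comes to rest, stays at rest until $t=1$, and then slips. Thus $x(2)=\pm\frac12$, and the exact sensitivity is zero. Let

$$\mathcal E(h,\varphi)=\sup\left(|x^N-x(2)|+\left|\frac{\partial x^N}{\partial x_0}-\frac{\partial x(2)}{\partial x_0}\right|\right),$$

with the supremum over both kinds of problem. Both terms are gradient errors, since the first is the error in the derivative of $\frac12(x(2)-y)^2$ with respect to the target $y$.

The range of speeds in (3) is essential. For a single value of $a$, Euler's method with the Lipschitz ramp $\varphi(x)=\min\{1,\max\{0,1+x/(ah)\}\}$ reproduces the exact crossing solution for every $b$. (Widths are matched to the grid in a similar way in [5].) We require one smoothing function to serve for the whole family, which includes arbitrarily small $b$.

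## 3 The sensitivity defect

The exact flow of a scalar equation carries $v$ to itself. The failure of the step $F$ to do so is measured by

$$\ell(z)=\log\frac{F'(z)\,v(z)}{v(F(z))}.$$

We need this quantity for complex $z$, $\theta$ and $v$.

### 3.1 Estimates for one step

**Lemma 1** *There is $r\ge2$ such that the following holds for each $\Gamma\ge2$, with the other constants depending also on $\Gamma$. Let $v$ be holomorphic, with $|v-1|\le U$, on the disc of radius $r-1$ about $z$. Suppose that $|\theta|\le4\Omega$, $|\theta|U\le c$ and $|v(z)|\ge(1+U)/\Gamma$. Then $F(z)$ and a branch $F^{-1}(z)$ are defined and depend holomorphically on the data. With $\Delta=|\theta|^2U(1+U)$,*

$$F^{\pm1}(z)=z\pm\theta v(z)+O(\Delta),\qquad |\ell(z)|+|\ell(F^{-1}(z))|=O(\Delta).$$

*Proof* The stages and the step move a point by $O(|\theta|(1+U))=O(1)$. For large $r$ all points involved therefore lie in the inner half of the disc, where $v',v''=O(U)$. Taylor's theorem gives

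$$F(z)=z+\theta v+O(\Delta),\qquad F'(z)=1+\theta v'+O(\Delta),$$

$$v(F(z))=v\,(1+\theta v')+O(\Delta(1+U)),$$

where $v$ and $v'$ are evaluated at $z$. Both $\theta v'$ and $\Delta$ are $O(c)$. Dividing the last identity by $v(z)$ gives $\ell(z)=O(\Delta)$. Since $F'-1=O(c)$, the contraction principle defines $F^{-1}(z)$. At that point $v$ differs from $v(z)$ by $O(c(1+U))$, so the same estimates apply there. □

### 3.2 The defect along an orbit

Let $L$ be a large parameter and put $n=\lceil L^2\rceil$. With $z_j=F^j(z_0)$, define

$$S[v,\theta](z_0)=\sum_{j=-n}^{n-1}\ell(z_j),\qquad\text{so that}\qquad e^{S}=(F^{2n})'(z_{-n})\frac{v(z_{-n})}{v(z_n)}. \tag{4}$$

Suppose that $\theta\in(0,4\Omega]$ and that

$$v\text{ is holomorphic and }|v-1|\le L^{-3}\text{ on the strip }|\operatorname{Im}(z-z_0)|\le r. \tag{5}$$

Lemma 1 then gives $z_j=z_0+j\theta+O(1/L)$. Hence $S$ is defined, $|S|\le1$, and $S$ is holomorphic in $z_0$ and in parameters of $v$. If $v_1$ and $v_2$ satisfy (5) with the bound $L^{-3}/2$, the Schwarz lemma applied to $v_1+\tau(v_2-v_1)$ gives

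$$|S[v_1,\theta]-S[v_2,\theta]|\le CL^3\sup|v_1-v_2|, \tag{6}$$

with the supremum over the strip.

### 3.3 Classical results

We use the following four facts.

**(A) Two-constants theorem** [14, Ch. 4]. If $f$ is holomorphic, $|f|\le1$, and $|f|\le\delta\le1$ on a boundary set whose harmonic measure at $z$ is $\omega$, then $|f(z)|\le\delta^\omega$. In particular, there is an absolute $\gamma\in(0,1)$ with the following property. If $|f|\le1$ in a disc and $|f|\le\delta$ on one radius, then $|f|\le\delta^\gamma$ in the concentric disc of half the radius.

**(B) Esseen's inequality** [13, Ch. V]. Let $\varphi$ be a smoothing function. Let $\psi$ be a real $C^1$ function of bounded variation with the same limits. For all $T>0$,

$$\sup|\varphi-\psi|\le C\int_{-T}^T\frac{|\widehat{\varphi'}(\xi)-\widehat{\psi'}(\xi)|}{|\xi|}\,d\xi+\frac{C\sup|\psi'|}{T}.$$

**(C) Akhiezer's theorem** [1, Ch. V]. Let $f$ be holomorphic with $|f|\le M$ on $|\operatorname{Im}z|<d$. For every $\delta>0$, some entire function of exponential type at most $\delta$ is within $CMe^{-d\delta}$ of $f$ on $\mathbb R$.

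**(D) Theorem of Baker, Erdős–Jabotinsky and Szekeres** [3,6,17], in the form given in [2, Sect. 1]. If $G(W)=W+W^2+\cdots$ is entire, no convergent series $V(W)=W^2+\cdots$ satisfies $V\circ G=G'V$.

## 4 Wave packets

In this section $v$ is a constant plus a slowly modulated wave of frequency $\kappa$. When $\kappa$ is small the grid resolves the wave well. Nevertheless, the defect detects it within $O(1/\kappa)$ orders of perturbation theory.

**Proposition 1** *There are $p$ and $L_0$ with the following property. Let $L\ge L_0$, $L^{-1/25}\le\kappa\le2\Omega$ and $m=\lceil p/\kappa\rceil$. Let $E$ be entire, with*

$$E(0)=1,\qquad |E(z)|\le3\exp(L^{-1/5}|\operatorname{Im}z|). \tag{7}$$

*For small $\beta$ write*

$$S[1+\beta e^{iz}E(z),\ \kappa a](0)=\sum_{j\ge1}S_j(a)\beta^j.$$

*Then $|S_j(a)|>4^{-m}$ for some $j\le m$ and some $a\in[1,2]$.*

Suppose the proposition is false. Then there is a sequence of examples along which $L\to\infty$, $m\kappa\to\infty$, $\kappa$ converges, and

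$$|S_j(a)|\le4^{-m}\qquad(j\le m,\ 1\le a\le2). \tag{8}$$

All limits in this section are taken along this sequence. By (7) and the Schwarz lemma,

$$|E(z)-1|\le CL^{-1/5}|z|\qquad(|z|\le L^{1/5}). \tag{9}$$

We first continue the forward and backward halves of $S$ to complex $a$. We then show that (8) forces them to fit together, and that this is impossible in the limit.

### 4.1 Complex step sizes

Let $Q$ be the closed square with diagonal $[1,2]$, and let $Q^\pm$ be its closed upper and lower halves. For $a\in Q$ put $\theta=\kappa a$ and $\eta=|\operatorname{Im}a|$. Write $\beta=\zeta/(1-\zeta)$, take $z_0=0$, and define

$$f^+(\zeta,a)=\sum_{j=0}^{n-1}\ell(z_j)\quad(a\in Q^+),\qquad f^-(\zeta,a)=-\sum_{j=-n}^{-1}\ell(z_j)\quad(a\in Q^-).$$

**Lemma 2** *Fix a sufficiently large constant $A\ge5$. For large $L$, the functions $f^\pm$ are defined and bounded by $C$ when*

$$|\zeta|\le\max\{e^{-A\kappa/\eta},L^{-5}\}.$$

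*The $j$th term, counted from $z_0$, is $O(d_j^{-2}+L^{-5})$, where $d_j=A/\eta+j\eta/2$ (and $d_j=\infty$ if $\eta=0$).*

*Proof* Put $u(z)=\beta e^{iz}$, $u_j=u(z_{\pm j})$ and $\zeta_j=u_j/(1+u_j)$, so that $\zeta_0=\zeta$. We claim that, until $|\zeta_j|$ first falls to $L^{-5}$ or below,

$$|\zeta_j|\le e^{-\kappa d_j} \tag{10}$$

and each step has length $O(1)$.

Assume this up to an index $j$ with $|\zeta_j|>L^{-5}$. Then $\kappa d_j<5\log L$, so

$$\eta\ge\kappa/\log L,\qquad j\le10\kappa^{-2}\log^2L.$$

By (9), within distance $r$ of $z_{\pm j}$ we have $|E-1|\le CL^{-3/25}\log^2L=o(\eta)$. From (10),

$$\kappa|u_j|\le1/d_j\le\eta/A,\qquad |1+u_j|\ge(1+|u_j|)/3.$$

For large $A$, Lemma 1 therefore applies with $U=2e^r|u_j|$ and a fixed $\Gamma$. The next step has length $O(\kappa(1+|u_j|))=O(1)$. Along it, $|u|$ and $|1+u|$ change by bounded factors.

The first two $z$-derivatives of $\log(u/(1+u))$ are $i/(1+u)$ and $u/(1+u)^2$. Hence

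$$\log\frac{\zeta_{j+1}}{\zeta_j}=\pm i\theta+O\big(\kappa|E(z_{\pm j})-1|+\kappa^2|u_j|\big).$$

The real part is at most $-\kappa\eta(1-o(1)-C/A)\le-\kappa\eta/2$. This proves the claim. The corresponding term of $f^\pm$ is at most

$$C\kappa^2|u_j|(1+|u_j|)\le\frac{C\kappa^2|\zeta_j|}{(1-|\zeta_j|)^2}\le\frac{C}{d_j^2}.$$

Now let $J$ be the first index, if any, with $|\zeta_J|\le L^{-5}$. Then $|z_{\pm J}|\le L^{1/5}$. So (7) gives $|v-1|\le CL^{-5}$ on the half-plane $\operatorname{Im}z\ge\operatorname{Im}z_{\pm J}-r$. Each remaining step is $\pm\theta+O(L^{-5})$, and $\operatorname{Im}(\pm\theta)\ge0$. The orbit therefore descends by at most $O(nL^{-5})$, and each remaining term is $O(L^{-5})$.

Finally, $\sum_jd_j^{-2}\le C$ uniformly in $\eta$. □

By Lemma 1, $f^\pm$ is holomorphic in $\zeta$. Its Taylor coefficients $f_j^\pm(a)$ are continuous on $Q^\pm$ and holomorphic in the interior.

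### 4.2 A contour identity

Introduce the Fejér means

$$P^\pm(\zeta,a)=\sum_{j\le m}(1-j/m)f_j^\pm(a)\zeta^j.$$

For real $a$ we have $f^+-f^-=S$. The coefficient of $\zeta^k$ in $S$ is $\sum_{j\le k}\binom{k-1}{j-1}S_j$. Thus (8) gives

$$|P^+-P^-|\le2^{-m}\to0\qquad(|\zeta|\le1,\ 1\le a\le2). \tag{11}$$

Set

$$\omega(a)=\frac1{a-1}+\frac1{2-a},\qquad\chi(a)=e^{-4A\kappa\omega(a)}.$$

On $Q\setminus\{1,2\}$ we have $|\omega|\ge1$ and $|\arg\omega|\le\pi/4$. So $|\chi|\le1$, and $\chi$ vanishes to infinite order at the corners 1 and 2. On $\partial Q$ we have $\operatorname{Re}\omega\ge1/(2\eta)$, and hence $|\chi|\le e^{-2A\kappa/\eta}$.

Fix $|\tau|\le1$ and an integer $l\ge0$. Cauchy's theorem on $Q^+$ and $Q^-$, together with (11), shows that

$$\int_{\partial Q}P^\pm(\tau\chi(a),a)\,a^l\,da\to0.$$

Here and below, the sign in such an integral is that of $\operatorname{Im}a$.

For nonreal $a\in\partial Q$, Lemma 2 and Cauchy's estimate in $\log\zeta$ bound the angular derivative of $f^\pm$ on $|\zeta|=|\tau\chi(a)|$ by $C/\kappa$. The Fejér kernel has mass $O(1/(mt))$ outside $[-t,t]$. Taking $t=\sqrt{\kappa/m}$ gives $|P^\pm-f^\pm|\le C(m\kappa)^{-1/2}$ on that circle. Therefore

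$$\int_{\partial Q}f^\pm(\tau\chi(a),a)\,a^l\,da\to0. \tag{12}$$

The bounds of Lemma 2 allow us to pass to the limit in (12), both under the integral and term by term in the sums.

### 4.3 The case where $\kappa\to0$

Take $\tau=1$. For fixed nonreal $a\in\partial Q$,

$$\theta v(z)\to-iW_0(a)e^{iz}\quad\text{locally uniformly},\qquad W_0(a)=\frac{ia}{4A\omega(a)}.$$

Both $F$ and $\ell$ depend only on the product $\theta v$. In the variable $W=W_0(a)e^{iz}$, the limiting step is

$$G(W)=W\exp\Big(\sum_kw_kY_k\Big),\qquad Y_k=W\exp\Big(\sum_{l<k}\alpha_{kl}Y_l\Big).$$

Because the method is explicit, $G$ is entire. It has real coefficients, and $G(W)=W+W^2+\cdots$. The limiting defect is

$$\ell_0(W)=\log\frac{W^2G'(W)}{G(W)^2}=O(W^2).$$

The limits of $f^\pm$ are thus $g^\pm(W_0(a))$, where

$$g^+=\sum_{j\ge0}\ell_0\circ G^j,\qquad g^-=-\sum_{j<0}\ell_0\circ G^j.$$

In the variable $X=-1/W$ the map $G$ is $X+1+O(1/X)$. Hence, in a small punctured disc, $g^+$ is bounded and holomorphic for $|\arg W|>\pi/16$, and $g^-$ is bounded and holomorphic for $|\arg W|<15\pi/16$. On $Q\setminus\{1,2\}$ we have $|W_0|\le1/(2A)$ and $\pi/8\le\arg W_0\le7\pi/8$. We may assume that $A$ was chosen so large that these values lie in both domains.

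Moving the two halves of the contour in (12) to the real axis now gives

$$\int_1^2(g^+-g^-)(W_0(a))\,a^l\,da=0\qquad\text{for all }l\ge0.$$

So $g^+=g^-$ on a segment of the positive imaginary axis. They therefore agree on the upper component of their common domain and, by reflection, on the lower one. Together they define a bounded holomorphic function $g$ on a punctured disc, which extends to 0. It satisfies $g-g\circ G=\ell_0$. Then $V=W^2e^{g(0)-g(W)}$ satisfies $V\circ G=G'V$, contrary to (D).

### 4.4 The case where $\kappa\to\kappa_0>0$

Now $v\to1+u$, where $u=\beta e^{iz}$. Put $\theta=\kappa_0a$ and $\lambda=e^{i\theta}$. In the variable $u$ the limiting step is

$$G_a(u)=\lambda u+i\theta\lambda\Big(\sum_kw_ke^{i\theta c_k}\Big)u^2+\cdots,$$

which is entire in $(u,a)$. The coefficient of $u^2$ vanishes only for a discrete set of $a$. The limits of $f^\pm$, regarded as functions of $u=\zeta/(1-\zeta)$, both solve

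$$f(u)-f(G_a(u))=\log\frac{u(1+u)G_a'(u)}{G_a(u)(1+G_a(u))},\qquad f(0)=0. \tag{13}$$

This equation determines the Taylor coefficients of $f$ recursively, with divisors $1-\lambda^j$. So the coefficient of $\zeta^j$ in both limits is one and the same meromorphic function $e_j(a)$, whose poles are real.

Let $\chi_0=e^{-4A\kappa_0\omega}$. Expanding the limit of (12) in powers of $\tau$ gives

$$\int_{\partial Q}e_j(a)\chi_0(a)^ja^l\,da=0\qquad(j\ge1,\ l\ge0).$$

By the residue theorem, no $e_j$ has a pole in $(1,2)$. Hence (13) has a formal solution for every $a\in(1,2)$.

The formal vector field $V=u(1+u)e^{-f}=u+\cdots$ then satisfies $V\circ G_a=G_a'V$. A formal change of variable reduces $V$ to $u$. In that variable $uG_a'=G_a$, so $G_a$ is linear.

Choose $a$ such that $\lambda$ is a root of unity and the coefficient of $u^2$ in $G_a$ is nonzero. Some iterate of $G_a$ is then the identity. So $G_a$ is an injective entire function, and therefore affine. This contradiction proves Proposition 1. □

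## 5 The lower bound for the crossing case

**Theorem 1** *For every explicit Runge–Kutta method there are $c,h_0,\epsilon_0>0$ with the following property. Let $h\le h_0$, $0<\epsilon\le\epsilon_0$ and $0<\sigma\le\frac18$. If a smoothing function satisfies (2) and $\mathcal G(h,\varphi)\le\epsilon$, then*

$$\sigma\ge c\,h\log\frac1\epsilon\,\log\log\frac1\epsilon.$$

*In particular, if $h\le h_0$, $\sigma\le\frac18$ and $\varphi'$ is supported in $[-\sigma,\sigma]$, then*

$$\mathcal G(h,\varphi)\ge c\exp\left(-C\,\frac{\sigma/h}{\log(2+\sigma/h)}\right).$$

*For such functions, $\mathcal G\to0$ requires $h=o(\sigma)$.*

The second assertion follows by applying the first to every $\epsilon$ with $\mathcal G<\epsilon\le\epsilon_0$.

To prove the first, measure $x$ in units of $h$ and write $\varphi$ again for the rescaled function. Put

$$\rho=\varphi',\qquad R=\sigma/h,\qquad L=\log(1/\epsilon),\qquad n=\lceil L^2\rceil.$$

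We may assume that $R\le L^2/8$. A time step for (3) is now the step $F$ of size $a$ for $v=1-b\varphi$. We use only $b\le L^{-3}$.

The proof has four parts. Section 5.1 restricts attention to $2n$ steps near the transition. Section 5.2 replaces $\varphi$ by an entire function $\psi$. Section 5.3 uses Proposition 1 to bound $\psi$ in a strip of width proportional to $L$. Section 5.4 shows that such a function cannot make its transition quickly.

### 5.1 Localization

For $|x|\le n/2$ let $D(x)=F^{2n}(x-na)-(1-b)x$.

**Lemma 3** *If $|x|,|x'|\le n/2$ and $|x-x'|\le1$, then $|D(x)-D(x')|\le C\epsilon$.*

*Proof* We have

$$F(x)=x+a-ab\sum_kw_k\varphi(Z_k),\qquad Z_k=x+c_ka+O(b). \tag{14}$$

Let $R_1=R+C$, with $C$ large. Consider two finite orbit segments $x_j,x_j'$, the first of which lies in one of the half-lines $\pm x\ge R_1$. We claim that if $|x_j-x_j'|\le3$ at one index, then $x_j-x_j'$ varies by at most $C\epsilon$ along the segments.

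As long as the distance is at most 5, its change in one step is bounded by $C$ times the increase of $\varphi$ over an interval of fixed length about $x_j$. These intervals have bounded overlap and lie in a tail of $\rho$ of mass at most $\epsilon$. So the accumulated change is at most $C\epsilon$. A single step always changes the distance by $O(b)$. Induction in both directions therefore keeps the distance below 5, which proves the claim.

Let $I=[-1/h,-1/(2h)]$. Integrating the bound $\mathcal G\le\epsilon$ gives

$$|F^N(y)-F^N(y')-(1-b)(y-y')|\le\epsilon|y-y'|\qquad(y,y'\in I).$$

For small $h$, the interval $I$ lies to the left of $-R_1$, and $F^N(I)$ lies to the right of $R_1$. The same is true of $x-na$ and $F^{2n}(x-na)$, respectively.

Since $F$ is onto, the orbits of $x-na$ and $x'-na$ extend indefinitely in both directions. At some index the first is within 3 of the midpoint of $I$. By the claim, the second is then also in $I$. Apply the last display at that index, and then apply the claim on both half-lines. □

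### 5.2 Approximation by an entire function

Fix a real even Schwartz function $K$ with $0\le\hat K\le1$, $\hat K=1$ on $[-\Omega,\Omega]$ and $\hat K=0$ outside $[-2\Omega,2\Omega]$. Put $\psi=K*\varphi$. This is an entire function of exponential type at most $2\Omega$, and $\psi,\psi',\psi''$ are $O(1)$ on $\mathbb R$.

**Lemma 4** *We have*

$$|\hat\rho(\xi)|\le Cn\epsilon^{1/2}|\xi|\quad(|\xi|\ge\Omega),\qquad\sup_{\mathbb R}|\varphi-\psi|\le\epsilon^{1/5}. \tag{15}$$

*Moreover, for $a\in[1,2]$, $0\le b\le L^{-3}$ and real $|x|\le n/3$,*

$$|S[1-b\psi,a](x)|\le e^{-L/11}. \tag{16}$$

*Proof* First take $b=\epsilon^{1/2}$. By (14),

$$D(x)=na+bx-ab\sum_{j=-n}^{n-1}\sum_kw_k\,\varphi\big(x+(j+c_k)a+O(nb)\big).$$

Let $\Sigma(x)=a\sum_{j,k}w_k\varphi(x+(j+c_k)a)$. The function $\varphi$ is monotone, and $\int[\varphi(x+t)-\varphi(x-t)]\,dx=2t$. So Lemma 3 gives

$$\int_0^a|\Sigma(x)-x-\mathrm{const}|\,dx\le C(\epsilon/b+nb)\le Cn\epsilon^{1/2}.$$

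For an integer $l\ge1$ put $\xi=2\pi l/a$ and $B_l=\sum_kw_ke^{2\pi ilc_k}$. Joining the intervals and integrating by parts yields

$$\int_0^a(\Sigma(x)-x)e^{-i\xi x}dx=\frac a{i\xi}B_l\hat\rho(\xi)+O(\epsilon).$$

Among any $q$ consecutive integers there is one with $|B_l|\ge c$. To see this, group equal values of $e^{2\pi ic_k}$ and invert a fixed Vandermonde matrix. The grouped weights are not all zero, since they sum to 1. If $\xi\ge\Omega$, the interval $[\xi/2\pi,\xi/\pi]$ contains $q$ consecutive integers, each corresponding to some $a\in[1,2]$. This proves the first bound in (15). The second follows from (B) with $T=\epsilon^{-1/4}$.

Now let $b\le L^{-3}$ be arbitrary, and define $\tilde F,\tilde D$ with $\psi$ in place of $\varphi$. On $\mathbb R$,

$$\tilde F-F=O(b\epsilon^{1/5}),\qquad\tilde F'=1+O(b),\qquad\tilde F''=O(b).$$

Since $nb\le1$, it follows that $\tilde D-D=O(\epsilon^{1/5})$ and $\tilde D''=O(1)$. Lemma 3 and a difference quotient with increment $\epsilon^{1/10}$ give $\tilde D'=O(\epsilon^{1/10})$.

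In (4) we therefore have $(\tilde F^{2n})'(z_{-n})=1-b+O(\epsilon^{1/10})$. Also $v(z_{-n})=1+O(\epsilon^{1/5})$ and $v(z_n)=1-b+O(\epsilon^{1/5})$. Hence $S=O(\epsilon^{1/10})$, which gives (16). □

### 5.3 Growth in a strip

**Lemma 5** *There is a constant $\nu>0$ such that, for small $\epsilon$,*

$$|\psi(z)|\le\exp(L^{24/25})\qquad(|\operatorname{Im}z|\le\nu L).$$

*Proof* We take $p$ from Proposition 1, then $\nu\le\frac12$ small, and then $L$ large. Let

$$H(y)=\log\sup_x|\psi(x-iy)|.$$

This function is even, convex and $2\Omega$-Lipschitz, and $H(0)\le1$. Suppose that $H(\nu L)>L^{24/25}$.

*Choice of a point.* Put $\Lambda=\Omega/\nu$, and let $y$ maximize $H(y)-\Lambda(y-2\nu L)^2/L$. With $\kappa=2\Lambda(y-2\nu L)/L$, we have

$$H(y+t)\le H(y)+\kappa t+\Lambda t^2/L\qquad(t\in\mathbb R). \tag{17}$$

By convexity, $H'(y)=\kappa$. Thus $|\kappa|\le2\Omega$, which gives $\nu L\le y\le3\nu L$. Convexity also gives

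$$\kappa\ge\frac{H(\nu L)-H(0)}{\nu L}\ge L^{-1/25}.$$

Let $M=e^{H(y)}\ge\exp(L^{24/25})$, and choose $z_*=x_*-iy$ with $|\psi(z_*)|\ge M/2$.

We claim that $|x_*|\le n/4$. If $|x|>n/4$, one of $\psi$ and $1-\psi$ is at most $2e^{-L/5}$ in modulus on the real diameter of the disc $|z-x|\le2y$. It is at most $Ce^{12\Omega\nu L}$ on the whole disc. For small $\nu$, (A) gives $|\psi(x-iy)|\le2<M/2$, which proves the claim.

*The wave packet.* By (17), the function

$$E_1(z)=e^{-i\kappa z}\psi(z_*+z)/\psi(z_*)$$

satisfies $E_1(0)=1$ and $|E_1(z)|\le2\exp(\Lambda(\operatorname{Im}z)^2/L)$. Apply (C) with $d=\sqrt L$ and $\delta=L^{-1/4}$, and correct the value at 0 by adding a constant. We obtain an entire function $E_2$ with $E_2(0)=1$ and

$$|E_2(z)|\le3e^{L^{-1/4}|\operatorname{Im}z|},\qquad\sup_{|\operatorname{Im}z|\le r}|E_1-E_2|\le C_\nu e^{-L^{1/4}}. \tag{18}$$

The first estimate extends from the real line by the Phragmén–Lindelöf principle. The second does so by the three-lines theorem.

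*Smallness of the defect.* Let $b_1=L^{-3}e^{-H(y+\sqrt L)}$ and $Y=y+\sqrt L-r$. By (5), the function $S[1-b\psi,a](z)$ is holomorphic and bounded by 1 for complex $|b|\le b_1$ and $|\operatorname{Im}z|\le Y$.

In the strip $-Y<\operatorname{Im}z<0$, the harmonic measure of $[-n/3,n/3]$ at $z_*$ is

$$\frac{\sqrt L-r}{Y}-O(e^{-cn/L})\ge\frac1{4\nu\sqrt L}.$$

So (16) and (A) give $|S(z_*)|\le e^{-\sqrt L/(44\nu)}$ for $0\le b\le b_1$. Applying (A) in the variable $b$ gives

$$|S[1-b\psi,a](z_*)|\le e^{-\gamma\sqrt L/(44\nu)}\qquad(|b|\le b_1/2).$$

Put $\beta=-b\psi(z_*)$, so that the left side is $|S[1+\beta e^{i\kappa z}E_1,a](0)|$. By (17), the disc $|b|\le b_1/2$ includes all $|\beta|\le e^{-2\kappa\sqrt L}$.

Let $m=\lceil p/\kappa\rceil$, so that $m\kappa\le p+2\Omega$. By Cauchy's estimate, the Taylor coefficients in $\beta$ of order at most $m$ are bounded by

$$\exp\Big(\Big[2(p+2\Omega)-\frac{\gamma}{44\nu}\Big]\sqrt L\Big)\le e^{-\sqrt L},$$

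provided that $\nu$ is small.

Now replace $E_1$ by $E_2$. By (6) and (18) on the circle $|\beta|=L^{-4}$, these coefficients change by at most $C_\nu L^{4m}e^{-L^{1/4}}$. Since $m\le CL^{1/25}$, the new coefficients are at most $4^{-m}$, for every $a\in[1,2]$.

Finally, multiplying $z$ and the step size by $\kappa$ leaves $S$ unchanged, and $E(z)=E_2(z/\kappa)$ satisfies (7). This contradicts Proposition 1. □

### 5.4 The width of the transition

This last step is a finite form of the limit on double exponential decay used in [16].

The function $f=\psi\exp(-L^{24/25})$ is bounded by 1 in the strip of Lemma 5, and by $e^{-L/5}$ on $(-\infty,-R]$. By (A), a bound $|f|\le\delta$ on $(-\infty,x]$ implies $|f|\le\delta^\gamma$ on $(-\infty,x+\nu L/2]$. After $k=\lceil4R/(\nu L)\rceil$ applications we reach $R$, where $\psi\ge\frac12$. Therefore

$$\gamma^kL/5\le L^{24/25}+\log2.$$

It follows that $k\ge c\log L$, and so $R\ge cL\log L$. Theorem 1 is proved. □

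## 6 The lower bound when the trajectory is trapped and then exits

As observed in [15], leaving the discontinuity causes no jump in the sensitivity. It does affect the accuracy. The block leaves slowly, so even a very small tail of $\varphi$ has time to displace it. This converts the width in Theorem 1 into an error.

**Theorem 2** *Fix an explicit Runge–Kutta method with nonnegative weights. For all sufficiently small $h$ and every smoothing function $\varphi$,*

$$\mathcal E(h,\varphi)\ge c\,h\log\frac1h\,\log\log\frac1h.$$

*If $\varphi(x)=\frac12[1+\tanh(x/s)]$, then $\mathcal E(h,\varphi)\ge c\,h\log^2(1/h)$ for every $s>0$.*

The proof rests on the following lemma. We return to the original units.

**Lemma 6** *Suppose that the weights are nonnegative, $h$ is small and $\mathcal E\le h^{1/2}$. Then (2) holds with $\epsilon=h^{1/5}$ and $\sigma=\mathcal E+Ch$.*

*Proof* The first stick–slip problem becomes $\dot x=t+1-2\varphi(x)$ with $x_0=-\frac14$. The second becomes the same problem when $\varphi(x)$ is replaced by $1-\varphi(-x)$. In each step the stage values are within $O(h)$ of $(t_j,x^j)$.

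Let $k=\lfloor N/2\rfloor$. Since $\varphi\le1$ and the weights are nonnegative,

$$x^N\ge x^k+\tfrac12-C_1h,\qquad\text{so}\qquad x^k\le\mathcal E+C_1h. \tag{19}$$

For $\xi\in\mathbb R$ put $v_j=t_j+1-2\varphi(\xi)-Ch$. Either all stages of step $j$ lie below $\xi$, or $x^j\ge\xi-Ch$. Hence $x^{j+1}\ge\min\{\xi-C_2h,\ x^j+hv_j\}$. If $v_j\ge0$ for $j_0\le j<l$, induction gives

$$x^l\ge\min\Big\{\xi-C_2h,\ x^{j_0}+h\sum_{j=j_0}^{l-1}v_j\Big\}. \tag{20}$$

First take $\xi=\xi_0$, where $\varphi(\xi_0)=\frac12$. Then $v_j=t_j-Ch$, which is nonnegative after $O(1)$ steps. So

$$x^l\ge\min\{\xi_0,\tfrac18\}-Ch\qquad(0.9\le t_l\le1).$$

By (19), $\xi_0\le\mathcal E+Ch$. The second problem gives $\xi_0\ge-\mathcal E-Ch$ in the same way. Consequently $x^l\ge-2h^{1/2}$ for $0.9\le t_l\le1$.

Next take $\xi=\sigma=\mathcal E+(C_1+C_2+1)h$, and suppose that $1-\varphi(\sigma)>\epsilon$. Then $v_j\ge\epsilon/2$ for $t_j\ge1-\epsilon$. Since $\epsilon^2=h^{2/5}$, (20) gives

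$$x^k\ge\min\{\sigma-C_2h,\ \epsilon^2/3-2h^{1/2}\}>\mathcal E+C_1h.$$

This contradicts (19). The other tail is bounded by using the second problem. □

*Proof of Theorem 2* We may assume that $\mathcal E\le h^{1/2}$. Then $\mathcal G\le\epsilon=h^{1/5}$. Lemma 6 and Theorem 1 give $\mathcal E+Ch\ge chL\log L$ with $L=\frac15\log(1/h)$, which is the first assertion.

For the hyperbolic tangent we may assume that $\sigma\le hL^2/8$, so that Lemma 4 applies. In its units, $\hat\rho(\Omega)=t/\sinh t\ge e^{-t}$ with $t=\pi\Omega s/(2h)$. Thus (15) forces $s\ge chL$. Since $1-\varphi(\sigma)\ge\frac12e^{-2\sigma/s}$, condition (2) forces $\sigma\ge csL$. Hence $\mathcal E+Ch\ge chL^2$. □

## 7 A smoothing function that attains the bounds

Let $\Phi(z)=\frac12[1+\tanh\sinh z]$.

**Theorem 3** *For every explicit Runge–Kutta method there are $C_0,\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$ put*

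$$L=\log(1/\epsilon),\qquad s=C_0hL,\qquad\sigma=2s\log L,\qquad\varphi(x)=\Phi(x/s).$$

*If $\sigma\le\frac18$, then (2) holds and $\mathcal G(h,\varphi)\le\epsilon$. If the weights are nonnegative and $\epsilon=h$ is sufficiently small, then*

$$\mathcal E(h,\varphi)\le C\,h\log\frac1h\,\log\log\frac1h.$$

*Proof* The function $\Phi$ is holomorphic and bounded for $|\operatorname{Im}z|\le1$, and there

$$|\Phi'(z)|\le C\exp(-ce^{|\operatorname{Re}z|}).$$

Since $e^{\sigma/s}=L^2$, condition (2) follows.

*Crossing problems.* We use the exponential decay of the Fourier coefficients of an analytic periodic function, as is done for the trapezoidal rule [19] and for discretized homoclinic orbits [7].

In the variable $z=x/s$, a time step is the step $F$ of size $\theta=a/(C_0L)$ for $v=1-b\Phi$. On a strip of fixed positive width,

$$\operatorname{Re}(F(z)-z)\ge\theta/4,\qquad|F'(z)-1|\le C\theta\exp(-ce^{|\operatorname{Re}z|}).$$

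Along an orbit in this strip, the bounds on $|F'-1|$ have sum $O(1)$. Since $F$ is real on $\mathbb R$, imaginary parts grow by at most a bounded factor. So orbits that start in a narrower fixed strip never leave the first one, and $(F^j)'$ is uniformly bounded on the narrower strip.

The differences $F(z-j\theta)-(z-j\theta)-\theta$ are summable over $j\ge0$. Hence

$$\Psi(z)=\lim_{j\to\infty}F^j(z-j\theta)$$

exists and is holomorphic on a strip of fixed width. It maps $\mathbb R$ onto $\mathbb R$, satisfies $\Psi(z+\theta)=F(\Psi(z))$, and has $\Psi'\to1$ as $\operatorname{Re}z\to-\infty$. The function

$$J(z)=\prod_{j\in\mathbb Z}F'(\Psi(z+j\theta))=\lim_{j\to\infty}\Psi'(z+j\theta)$$

is holomorphic, uniformly bounded and $\theta$-periodic on that strip. Its mean is

$$\lim_{j\to\infty}\frac{F(\Psi(j\theta))-\Psi(j\theta)}{\theta}=1-b.$$

Thus $|J-(1-b)|\le Ce^{-c/\theta}\le\epsilon/2$ on $\mathbb R$ if $C_0$ is large.

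The computed sensitivity is a finite part of such a product. We have $x_0\le-\frac12$ and, for small $\epsilon_0$, $x^N\ge\frac14$. So the omitted factors are evaluated where $|x|\ge\sigma$, and their product is $1+O(e^{-cL^2})$. This proves that $\mathcal G\le\epsilon$.

Now let the weights be nonnegative and $\epsilon=h$. Outside $|x|\le\sigma+Ch$, the computed speed differs from the unsmoothed right-hand side by $O(h)$. That interval is crossed in time $O(\sigma)$. So the error in the state is $O(\sigma)$.

*Stick–slip problems.* By symmetry it suffices to treat the first. Note that $\tanh\sinh1>0.82$. Below $-s-Ch$ the computed speed is therefore at least $0.8$. Above $s+Ch$ it is negative as long as $t_j\le\frac34$. It follows that $x^j\ge-2s$ for $t_j\ge\frac12$, and that $|x^j|\le2s$ for $\frac12\le t_j\le\frac34$.

The derivative of a step with stage values $Z_k$ is

$$1-2h\sum_kw_k\varphi'(Z_k)\,(1+O(h/s)).$$

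It always lies in $[0,1]$, and it is at most $1-ch/s$ for $\frac12\le t_j\le\frac34$. So the computed sensitivity lies between 0 and $e^{-c/s}\le h$.

The first inequality in (19) gives $x^N\ge\frac12-2s-Ch$. Above $\sigma+Ch$ the computed speed is at most $t_j-1+Ch$, so $x^N\le\frac12+\sigma+Ch$. Hence $\mathcal E=O(\sigma)$. □

## 8 Conclusions

For the friction problems of Sect. 2 and any explicit Runge–Kutta method with nonnegative weights,

$$\inf_\varphi\mathcal E(h,\varphi)=\Theta\Big(h\log\frac1h\,\log\log\frac1h\Big).$$

Euler's method already attains this rate, so raising the order can improve only the constant. The shape of the smoothing function does matter: the hyperbolic tangent loses at least a factor of order $\log(1/h)/\log\log(1/h)$.

The lower bounds carry over to any class of systems that contains the test problems. The matching upper bounds have been proved here only for the test problems themselves. Implicit methods are not covered, since Sect. 4 uses the fact that the limiting step maps are entire. The bounds also do not apply to smoothing that adapts to the local speed, or to methods that locate the switching times, such as that of [12].
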